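# What SING Learns: Efficient Drift Estimation from Large, Known Readouts Despite a Persistent Variational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent stochastic differential equations (SDEs) are often fit by maximizing an evidence lower bound (ELBO) over Gaussian Markov processes, for example with the SING algorithm of Hu, Smith and Linderman. We study whether this recovers a nonlinear drift. A latent state of fixed dimension is observed continuously through $N\to\infty$ Gaussian channels or Poisson neurons, for a time $T$ at most polynomial in $N$. We assume a smooth, Lipschitz, dissipative drift, a known diffusion coefficient, and a known readout that is informative in every latent direction. We prove that continuous-time SING, started from a simple decoder, converges geometrically to the unique optimal variational posterior, and we compute the leading term of the remaining gap. For Poisson neurons, the gap per unit time does not vanish. Nevertheless, in linearly parameterized drift models the ELBO maximizer is asymptotically as accurate as maximum likelihood on the true latent path, provided $T\to\infty$ and $T\le N^{2-\gamma}$ for some $\gamma>0$. For Gaussian channels, its leading bias is that of an explicit $1/N$ penalty on the gradient of the drift's vorticity. When this bias is nonzero, efficiency holds exactly when $T=o(N^2)$. A correction computed from linear ODEs restores efficiency for every polynomial $T$ and both observation models.

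## 1 Introduction

Latent SDE models describe a high-dimensional recording as a noisy view of a low-dimensional dynamical system. Scientific conclusions are drawn from the fitted drift: its fixed points, slow manifolds and rotations. Since the marginal likelihood is intractable, the drift is commonly learned by variational inference (VI) with Gaussian Markov processes [2–4]. Hu, Smith and Linderman [1] made this approach fast with SING, a natural gradient method. They showed experimentally that optimizing the ELBO well improves the learned drift.

This leaves open whether the ELBO has the right maximizer. The usual consistency argument requires the variational gap per unit time to vanish [6]. One might expect many observed channels to ensure this by making the posterior Gaussian. However, a larger population also resolves finer time scales. With $N$ channels, the posterior has about $T\sqrt N$ weakly dependent degrees of freedom, and their small departures from normality add up.

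We show that for spiking data these departures leave a gap proportional to $T$, however large $N$ is, and that the drift is still learned efficiently. Under the assumptions of Section 2 (a known, uniformly informative readout, a smooth Lipschitz dissipative drift, and $T$ at most polynomial in $N$), we obtain four results:

- (i) For each candidate drift the ELBO has a unique global maximizer. Suitably initialized SING approaches it by a factor $N^{-1/4+o(1)}$ per step, uniformly in $T$.
- (ii) The gap per unit time has an explicit leading term, of order $1$ for Poisson neurons and of order at most $1/N$ for Gaussian channels.
- (iii) The drift error is at most $T^{-1/2}+N^{-1}$, up to subpolynomial factors, in linearly parameterized models and in infinitely smooth nonparametric classes. For parametric models with Gaussian channels, we identify the $1/N$ term exactly.
- (iv) In linearly parameterized models, a bounded number of smoothing passes and linear ODE solves gives an efficient estimator for any polynomial recording length.

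## 2 Background and problem statement

### 2.1 Latent SDE models with many channels

The latent state in $\mathbb R^D$ follows
$$dX_t=f_*(X_t)\,dt+dW_t,\qquad X_0\sim\mathcal N(0,I),\qquad 0\le t\le T.$$
Given $X$, we observe independent channels $Y^1,\dots,Y^N$ of one of two kinds.

- **Gaussian channels.** Here $dY^i=(c_i\cdot X+d_i)\,dt+dV^i$ for Brownian motions $V^i$. We set $\psi(x)=\frac1{2N}\sum_i(c_i\cdot x+d_i)^2$.
- **Poisson neurons.** Here $Y^i$ is a counting process with intensity $e^{c_i\cdot X+d_i}$. We set $\psi(x)=\frac1N\sum_i e^{c_i\cdot x+d_i}$.

Put $Y=\frac1N\sum_i c_iY^i$. In both cases, the log likelihood of a path $x$ is $N\int x\cdot dY-N\int\psi(x)\,dt$ up to a constant. Integrals against $dY$ are defined by integration by parts. We let $N\to\infty$ with $D$ fixed, under the following assumptions.

**(A1)** The $c_i,d_i$ are known and uniformly bounded, and $\nabla^2\psi\succeq\lambda_0^2I$ on $\mathbb R^D$ for a fixed $\lambda_0>0$.

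**(A2)** The candidate drifts form a fixed class $\mathcal F$ of smooth functions. The value $f(0)$, and each derivative of order at least one, are bounded uniformly over $f\in\mathcal F$. The true drift lies in $\mathcal F$ and satisfies $x\cdot f_*(x)\le C-c|x|^2$ with $c>0$.

**(A3)** $1\le T\le N^\kappa$ for a fixed $\kappa\ge1$.

For example, the convexity in (A1) holds if each signed coordinate vector occurs as $c_i$ for a fixed fraction of the channels. We write $\mu$ for the invariant law of $X$, and $\pi$ for the exact posterior under $f_*$.

### 2.2 Variational inference and the SING update

The variational family $\mathcal Q$ consists of the laws of
$$dx_t=\alpha_t(x_t)\,dt+dB_t,\qquad \alpha_t(x)=\dot m_t+A_t(x-m_t),$$
with $\dot m,A$ bounded and $x_0\sim\mathcal N(m_0,S_0)$, $S_0\succ0$. The marginals are $\mathcal N(m_t,S_t)$. Writing $\mathbb P_f$ for the prior with drift $f$, the ELBO is
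$$\mathcal L(q,f)=N\int m\cdot dY-N\int\mathbb E_q\psi(x_t)\,dt-\mathrm{KL}(q\,\|\,\mathbb P_f).$$

A SING step of size one replaces the log joint density by the quadratic functional whose expectation has the same first variation at $q$. We use the continuous-time form of this step. Let $\Pi_{\le k}$ be the projection in $L^2(\mathcal N(m_t,S_t))$ onto polynomials of degree at most $k$, and let $\Pi_{\ge k+1}=1-\Pi_{\le k}$. Define
$$\ell=\Pi_{\le1}f,\qquad r=f-\ell,\qquad \Phi=N\psi+\tfrac12|r|^2-r\cdot(\alpha-\ell).$$
The update $q^+$ is the exact posterior of the model in which $f$ is replaced by $\ell$ and $N\psi$ by $\Pi_{\le2}\Phi$. It takes one Kalman smoothing pass.

To see that this is the natural gradient step, note that by Girsanov's theorem the two log joint densities differ by a constant plus
$$R=\int r(x_t)\cdot\big(dx_t-\alpha_t(x_t)\,dt\big)-\int\Pi_{\ge3}\Phi(x_t)\,dt. \tag{1}$$
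Here $r$ is orthogonal to affine functions and $\Pi_{\ge3}\Phi$ is orthogonal to quadratics. Hence the first variation of $\bar q\mapsto\mathbb E_{\bar q}R$ over $\mathcal Q$ vanishes at $q$.

### 2.3 Scales and initialization

Set
$$\varepsilon=N^{-1/2},\qquad \delta=N^{-1/4},\qquad M=\exp\{(\log N)^{3/4}\}=N^{o(1)}.$$
The posterior has width about $\delta$ and correlation time about $\varepsilon$. An event has *overwhelming probability* if it fails with probability $O(N^{-K})$ for every $K$. We write $z=\tilde O(a)$ if for every $K$ there is a $C$ such that $\mathbb P(|z|>M^Ca)\le N^{-K}$ for large $N$.

To initialize, split $[0,T]$ into equal bins of length $\Delta\in[\varepsilon,2\varepsilon]$. At the left endpoint $t_k$ of each bin, set
$$m^{(0)}_{t_k}=(\nabla\psi)^{-1}\big((Y_{t_k+\Delta}-Y_{t_k})/\Delta\big).$$
Repeat the last value at $T$ and interpolate linearly. Let $q^{(0)}$ have this mean, with $A=-I/\varepsilon$ and $S=\varepsilon I/2$. We compare variational posteriors in the metric
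$$d(q,\bar q)=\operatorname*{ess\,sup}_t\Big(\delta^{-1}|m-\bar m|+\delta|\dot m-\dot{\bar m}|+\varepsilon|A-\bar A|+\varepsilon^{-1}|S-\bar S|\Big).$$

## 3 Guarantees for inference and learning

Assumptions (A1)–(A3) apply to every statement below.

### 3.1 Convergence to the global optimum

**Theorem 1.** *There is a constant $C$ such that the following holds with overwhelming probability, simultaneously for all $f\in\mathcal F$. The ELBO $\mathcal L(\cdot,f)$ has a unique maximizer $q_f$ in $\mathcal Q$, and the SING iterates started at $q^{(0)}$ satisfy*
$$d(q^{(j)},q_f)\le M^C(M^C\delta)^j\qquad\text{for all }j\ge0.$$

*Proof sketch.* The update is a contraction near the decoder. To show that its fixed point is globally optimal, we couple it to any competitor through a shared Brownian motion. See Appendix B.

### 3.2 The variational gap

Let $\Lambda(x)=(\nabla^2\psi(x))^{1/2}$, with eigenvalues $\lambda_i$. Let $\Omega^f_{ij}=\partial_jf_i-\partial_if_j$ be the vorticity of $f$. In an orthonormal eigenbasis of $\Lambda(x)$, define
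$$\mathcal S(x)=\frac1{48}\sum_{i,j,k}\frac{(\partial_{ijk}\psi)^2}{\lambda_i\lambda_j\lambda_k(\lambda_i+\lambda_j+\lambda_k)},\qquad
\mathcal V_f(x)=\frac1{16}\sum_{i,j,k}\frac{(\partial_k\Omega^f_{ij})^2}{\lambda_k(\lambda_i+\lambda_j+\lambda_k)}.$$

**Theorem 2.** *Let $\mathrm{Gap}=\inf_{q\in\mathcal Q}\mathrm{KL}(q\,\|\,\pi)$.*

*(a) For Poisson neurons,*
$$\mathrm{Gap}=\int_0^T\mathcal S(X_t)\,dt+\tilde O(TN^{-1/4}).$$
*If $T\to\infty$, there is a $c>0$ such that $\mathrm{Gap}\ge cT$ with probability tending to one.*

*(b) For Gaussian channels,*
$$\mathrm{Gap}=\frac1N\int_0^T\mathcal V_{f_*}(X_t)\,dt+\tilde O(TN^{-5/4}).$$

*Proof sketch.* We add a polynomial field to the drift of $q_{f_*}$, obtaining a process within $N^{-K}$ of $\pi$ in total variation. The gap is essentially the energy of that field. See Appendices C–E.

For $D=1$, we have $\mathcal S=(\psi'''/\psi'')^2/144$. For $D=2$ and $\Lambda=\lambda I$, we have $\mathcal V_f=|\nabla\operatorname{curl}f|^2/(24\lambda^2)$. Gradient drifts contribute nothing to $\mathcal V$, however nonlinear they are.

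### 3.3 Drift estimation

Suppose $\mathcal F=\{f_\theta=f^\flat+\sum_k\theta_kg_k:\theta\in\Theta\}$ for finitely many linearly independent fields $g_k$. Here $\Theta$ is compact and convex, and $f_*=f_{\theta_*}$ with $\theta_*$ in its interior. Let $\mathcal I_{kl}=\int g_k\cdot g_l\,d\mu$.

Our benchmark is the maximum likelihood estimator $\hat\theta^X$ that sees the latent path. As $T\to\infty$, it satisfies $\sqrt T(\hat\theta^X-\theta_*)\Rightarrow\mathcal N(0,\mathcal I^{-1})$, which is the efficient limit when $X$ is observed [19]. The law of the data given $X$ does not involve $\theta$. We therefore call an estimator *efficient* if it has this same limit.

**Theorem 3.** *Let $T\to\infty$, and let $\hat\theta$ maximize $\max_q\mathcal L(q,f_\theta)$ over $\Theta$.*

*(a) For both observation models, there is a $C$ such that*
$$\hat\theta=\hat\theta^X+O_P\big(M^C(N^{-1}+N^{-1/4}T^{-1/2})\big).$$
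*In particular, $\hat\theta$ is efficient if $T\le N^{2-\gamma}$ for some $\gamma>0$.*

*(b) For Gaussian channels, suppose that $\Lambda$ converges as $N\to\infty$, and use its limit to define $\mathcal C(\theta)=\int\mathcal V_{f_\theta}\,d\mu$. Then*
$$\hat\theta=\hat\theta^X-\frac1N\,\mathcal I^{-1}\nabla\mathcal C(\theta_*)+o_P(N^{-1}+T^{-1/2}).$$
*If $\nabla\mathcal C(\theta_*)\ne0$, then $\hat\theta$ is efficient if and only if $T/N^2\to0$. When $f^\flat$ is affine, $\nabla\mathcal C(\theta_*)\ne0$ exactly when the vorticity of $f_*$ is not constant.*

*Proof sketch.* The complete-data score is a line integral plus a time integral. Stokes' theorem turns the line integral into a flux through the strip between the path and its variational mean. On the fast time scale the posterior is nearly reversible, so its leading non-Gaussian corrections carry no flux. Averaging along the path removes the next order as well. See Appendices F and G.

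By part (b), Gaussian VI acts to first order like maximum likelihood on the true path with the penalty $(T/N)\,\mathcal C(\theta)$. It favors flows whose rotation is uniform in space.

### 3.4 Removing the bias

Let $\mathsf s(q,\theta)=T^{-1}\partial_\theta\mathcal L(q,f_\theta)$. Equation (12) in Appendix F defines a correction $\mathsf b_n(q,\theta)$ of order $n$. It is computed from Gaussian moments and finitely many linear ODEs, whose number does not depend on $N$ or $T$.

Put $\hat{\mathcal I}_{kl}=T^{-1}\int(g_k\cdot g_l)(m^{(0)}_t)\,dt$. From any $\theta^0\in\Theta$, iterate
$$\theta^{j+1}=\operatorname{Proj}_\Theta\Big[\theta^j+\hat{\mathcal I}^{-1}\big\{\mathsf s(q^j,\theta^j)+\mathsf b_n(q^j,\theta^j)\big\}\Big], \tag{2}$$
where $q^j$ results from $n$ SING steps with drift $f_{\theta^j}$, started at $q^{(0)}$.

**Theorem 4.** *In the parametric model of Section 3.3, let $T\to\infty$ and fix an integer $n\ge2\kappa+1$. For both observation models, there is a $C$ such that*
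$$\theta^n=\hat\theta^X+O_P(M^CN^{-1/4}T^{-1/2}).$$
*Thus $\theta^n$ is efficient throughout the range $T\le N^\kappa$.*

### 3.5 Nonparametric drifts

**Theorem 5.** *Suppose that $\mathcal F$ is convex and that its members agree outside a fixed ball. Let $\hat f$ maximize $\max_q\mathcal L(q,f)$ over $\mathcal F$. For both observation models and every $\gamma>0$,*
$$\|\hat f-f_*\|_{L^2(\mu)}=O_P\big(N^\gamma(T^{-1/2}+N^{-1})\big).$$

The nearly parametric rate relies on the bounds on all derivatives in (A2). Theorems 4 and 5 are proved in Appendix G.

## 4 Related work

**VI for latent SDE models.** Archambeau et al. [2] introduced the family $\mathcal Q$, and Duncker et al. [4] used it for drift learning. Verma et al. [3] and Hu et al. [1] developed natural gradient algorithms. The guarantees in [1] concern discretization of the ELBO and exactness in conjugate models. Smith, Trippe and Linderman [5] optimize over path laws with given marginals using a weighted Helmholtz decomposition, and prove that their gap is zero in the conjugate case. Our $\mathcal V_f$ is the energy of the divergence-free part, in their sense, of the quadratic term of $f$. We know of no earlier efficiency theorem for learning a nonlinear drift with $\mathcal Q$.

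**Statistical theory of variational estimators.** Turner and Sahani [7] observed that bias depends on how the gap varies with the parameter, rather than on its size. Frazier et al. [6] prove consistency in state space models when the gap per observation vanishes. Theorem 2(a) shows that this condition fails for Poisson neurons. Hall et al. [8, 9] prove a rate analogous to Theorem 3(a), and asymptotic normality, for a Poisson mixed model. In that model, each independent group has one latent scalar.

**Accuracy of Gaussian approximations.** We borrow from Katsevich and Rigollet [10] the idea that variational optimality removes the low-order Hermite terms of the log posterior, together with their use of parity. Their theory requires the squared dimension to be small relative to the sample size. Here the effective dimension $T\sqrt N$ is at least the local sample size $\sqrt N$. Gaussian approximations of path measures under small dynamical noise are studied in [11, 12].

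**Filtering and noisy diffusions.** Expansions of nonlinear filters are known at high signal-to-noise ratio [13] and near linear models [14]. Our coupling and polynomial correction draw on the stochastic control view of conditioning [15, 16]. Nakakita and Uchida [17] estimate diffusions observed in additive noise by local averaging, under conditions tying the horizon to the block length. Theorem 4 allows any polynomial horizon and covers point process observations.

## 5 Discussion

The accuracy of a variational posterior and the accuracy of the learned dynamics can be very different. For large spiking populations, every process in $\mathcal Q$ loses a fixed number of nats per unit time, yet the drift error due to the approximation is at most $N^{-1+o(1)}$.

The results are asymptotic, and they concern continuous time with exact Gaussian expectations. They do not cover learned readouts, unobserved latent directions, or the factorized drift posterior of SING-GP. Polynomial drifts must be modified at infinity to satisfy (A2). For Poisson neurons we prove only an upper bound on the bias. Sharpness of the threshold $T=o(N^2)$ is proved for Gaussian channels.

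## References

1. A. Hu, H. D. Smith, S. W. Linderman. SING: SDE inference via natural gradients. *NeurIPS*, 2025. arXiv:2506.17796.
2. C. Archambeau, D. Cornford, M. Opper, J. Shawe-Taylor. Gaussian process approximations of stochastic differential equations. *Gaussian Processes in Practice*, 2007.
3. P. Verma, V. Adam, A. Solin. Variational Gaussian process diffusion processes. *AISTATS*, 2024.
4. L. Duncker, G. Bohner, J. Boussard, M. Sahani. Learning interpretable continuous-time models of latent stochastic dynamical systems. *ICML*, 2019.
5. H. D. Smith, B. L. Trippe, S. W. Linderman. Closing the approximation gap in simulation-free latent SDEs. arXiv:2606.16138.
6. D. T. Frazier, R. Loaiza-Maya, G. M. Martin. Variational Bayes in state space models: inferential and predictive accuracy. arXiv:2106.12262.
7. R. E. Turner, M. Sahani. Two problems with variational expectation maximisation for time-series models. *Bayesian Time Series Models*, 2011.
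8. P. Hall, J. T. Ormerod, M. P. Wand. Theory of Gaussian variational approximation for a Poisson mixed model. *Statistica Sinica* 21, 2011.
9. P. Hall, T. Pham, M. P. Wand, S. S. J. Wang. Asymptotic normality and valid inference for Gaussian variational approximation. *Ann. Statist.* 39, 2011.
10. A. Katsevich, P. Rigollet. On the approximation accuracy of Gaussian variational inference. arXiv:2301.02168.
11. D. Sanz-Alonso, A. M. Stuart. Gaussian approximations of small noise diffusions in Kullback–Leibler divergence. arXiv:1605.05878.
12. Y. Lu, A. M. Stuart, H. Weber. Gaussian approximations for transition paths in Brownian dynamics. arXiv:1604.06594.
13. J. Picard. Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM J. Appl. Math.* 46, 1986.
14. M. Kurisaki. Asymptotic expansion of the Kallianpur–Striebel formula under perturbations of linear models. arXiv:2608.05842.
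15. S. K. Mitter, N. J. Newton. A variational approach to nonlinear estimation. *SIAM J. Control Optim.* 42, 2003.
16. M. Boué, P. Dupuis. A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26, 1998.
17. S. H. Nakakita, M. Uchida. Inference for ergodic diffusions plus noise. arXiv:1805.11414.
18. D. Down, S. P. Meyn, R. L. Tweedie. Exponential and uniform ergodicity of Markov processes. *Ann. Probab.* 23, 1995.
19. Yu. A. Kutoyants. *Statistical Inference for Ergodic Diffusion Processes*. Springer, 2004.

# Appendix

- A: Technical preliminaries
- B: Convergence of SING
- C: Expansion of the exact posterior
- D: Averaging along the variational mean
- E: Computing the gap
- F: The variational score
- G: Proofs for drift estimation

## A Technical preliminaries

Call a smooth function *tame* if its $k$th derivative is bounded by $C_ke^{C_k|x|}$ for each $k\ge0$, uniformly in $N$. The functions $\psi$, $\Lambda$, $\Lambda^{-1}$ and all $f\in\mathcal F$ are tame. Constants below depend only on the model, the order of expansion, and the tameness bounds of test functions. We abbreviate $\exp\{C(\log N)^{2/3}\}$ by $M^{o(1)}$. Bounds on time-dependent quantities are uniform in time, and bounds on polynomials refer to their coefficients.

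We use standard consequences of (A2). First, $\sup_t\mathbb Ee^{c|X_t|^2}<\infty$ for some $c>0$. Second, $\mu$ has a positive continuous density and $X$ is exponentially ergodic [18]. In particular, the ergodic theorem holds, and for bounded $\varphi$,
$$\mathbb E\Big|\frac1T\int_0^T\varphi(X_t)\,dt-\int\varphi\,d\mu\Big|\le C\|\varphi\|_\infty T^{-1/2}. \tag{3}$$

**Fast time.** Put $s=t/\varepsilon\in[0,L]$, where $L=T/\varepsilon\ge1/\varepsilon$. A prime denotes $d/ds$, and $\langle z\rangle=L^{-1}\int_0^Lz\,ds$. Let $\tilde X$ interpolate $X$ linearly between bin endpoints, and let
$$Z=\delta^{-3}\Big(Y-\int_0^\cdot\nabla\psi(X)\,dt\Big).$$

**Lemma 1.** *With overwhelming probability, $\sup|X|\le(\log N)^{2/3}$, and both $X/\delta$ and $Z$ oscillate by at most $M^{o(1)}$ on every $s$-interval of length two.*

*Proof.* By Grönwall's inequality, the supremum of $|X|$ over a unit $t$-interval has uniformly sub-Gaussian tails. A union bound gives the first claim. In fast time, $X/\delta$ is a Brownian motion with drift $\delta f_*(X)$. The martingale $Z$ has jumps at most $C\delta$ and predictable quadratic variation $\nabla^2\psi(X)\,ds$. Stop when the first claim fails, and apply Bernstein's inequality and a union bound. ∎

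We work on this event from now on.

**Lemma 2.** *Let $m$ be a Lipschitz curve with $|m-X|\le\delta M$ and $|m'|\le\delta M$, and likewise $\bar m$. For a tame vector field $\beta$,*
$$\Big|\int\beta(m)\cdot dm-\int\beta(\bar m)\cdot d\bar m\Big|\le M^CT\,\frac{\sup|m-\bar m|}{\delta},\qquad \int\beta(m)\cdot dm=\tilde O(T).$$

*Proof.* Write the difference as $\int(\beta(m)-\beta(\bar m))\cdot dm+\int\beta(\bar m)\cdot d(m-\bar m)$, and integrate the last term by parts. The result is at most $M^C(1+\delta L)\sup|m-\bar m|$, and $\delta^2L=T$.

For the second claim, take $\bar m=\tilde X$. Its line integral is $\sum_k\beta(X_{t_k})\cdot(X_{t_{k+1}}-X_{t_k})+\tilde O(L\delta^2)$. The sum has drift part $\tilde O(T)$ and martingale part $\tilde O(\sqrt T)$. ∎

**Rescaled variables.** Write $x=m+\delta u$ and $m'=\delta y$. In the appendices, $A,S,\ell,r,\Phi$ denote the rescaled quantities $\varepsilon A,\ S/\varepsilon,\ \delta\ell,\ \delta r,\ \varepsilon\Phi$. Under $q$,
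$$du=Au\,ds+dB,\qquad S'=AS+SA^\top+I.$$
Let $E$ denote expectation over $u\sim\mathcal N(0,S_s)$. With $F(u)=\delta f(m+\delta u)$ and $J=E\nabla F=O(\varepsilon)$, we have
$$\ell=EF+Ju,\qquad r=F-\ell,\qquad \Phi=\delta^{-2}\psi(m+\delta u)+\tfrac12|r|^2-r\cdot(y+Au-\ell).$$
Set $h=E\nabla\Phi$, $H=E\nabla^2\Phi$ and $w=\Pi_{\ge3}\Phi$.

We write ${:}u^k{:}$ for the Hermite tensors of $\mathcal N(0,S)$. Differentiation lowers Hermite degree by one. Hence $\nabla\Pi_{\le2}\Phi=\Pi_{\le1}\nabla\Phi=h+Hu$.

## B Convergence of SING

Put $\zeta=(m^+-m)/\delta$. The Kalman–Bucy smoothing equations for $q^+$ are
$$\begin{aligned}
-P'&=J^\top P+PJ-P^2+H, & P_L&=0,\\
A^+&=J-P, & S^+_0&=(\varepsilon I+P_0)^{-1},\\
y^+&=\ell(\zeta)+p, & p_0&=\delta m_0^+,\\
dp&=(-J^\top p+h+H\zeta)\,ds-\delta^{-3}dY, & p_L&=0,
\end{aligned}\tag{4}$$
together with the Lyapunov equation for $S^+$. They follow by completing the square with a quadratic value function.

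### B.1 Contraction

Let $\mathcal B$ be the set of triples $(m,A,S)$, with $m$ Lipschitz and $S\succeq0$, for which $|m-X|/\delta$, $|y|$, $|A|$ and $|S|$ are at most $M$. We do not impose the Lyapunov equation on its members. The set $\mathcal B$ is convex and complete under $d$.

The decoder belongs to $\mathcal B$. Indeed, Lemma 1 gives $(Y_{t_k+\Delta}-Y_{t_k})/\Delta=\nabla\psi(X_{t_k})+O(\delta M^{o(1)})$, and $(\nabla\psi)^{-1}$ is Lipschitz.

Write $\|g\|_*=|g(0)|+\|\nabla g\|_\infty+\|\nabla^2g\|_\infty$.

**Lemma 3.** *For inputs in $\mathcal B$ and $f\in\mathcal F$, the quantities $|m^+-X|/\delta$, $y^+$, $A^+$, $S^+$, $P$ and $p$ are bounded by $M^{o(1)}$. The propagator of $A^+$ over a time $\tau$ has norm at most $Ce^{-c\tau}$. For two inputs and two drifts,*
$$d(q_1^+,q_2^+)\le M^C\delta\,\big(d(q_1,q_2)+\|f_1-f_2\|_*\big).$$

*Proof.* Put $\xi=(m^+-\tilde X)/\delta$ and $e=(\tilde X-m)/\delta$. The last two lines of (4) become
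$$\xi'=J\xi+p+\alpha_1,\qquad dp=(-J^\top p+H\xi+\alpha_2)\,ds-dZ,$$
where $\alpha_1=\ell(e)-\tilde X'/\delta$ and $\alpha_2=h+He-\delta^{-1}\nabla\psi(X)$. We claim that
$$(J,H,\alpha_1,\alpha_2)=\Big(0,\ \nabla^2\psi(\tilde X),\ -\frac{\tilde X'}\delta,\ \frac{\nabla\psi(\tilde X)-\nabla\psi(X)}\delta\Big)+O(M^C\delta), \tag{5}$$
and that the remainder is $M^C\delta$-Lipschitz in $(m/\delta,y,A,S)$ and $f$.

To see this, expand $\psi$ to second order at $\tilde X$. The projection $\Pi_{\le2}$ reproduces the quadratic part exactly, which gives the leading terms. Every other term of $\Phi$, and $F$ itself, is $\delta$ times a smooth function whose derivatives have Gaussian moments at most $M^C$. Dependence on $S$ is controlled by $\partial_SE\varphi=\frac12E\nabla^2\varphi$. This proves the claim. The leading terms in (5) are bounded by $M^{o(1)}$ and depend on neither the input nor $f$.

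In particular, $H\succeq\frac12\lambda_0^2I$. For a unit eigenvector $z$ of $P$ with eigenvalue $\varrho$,
$$-z^\top P'z=2\varrho\,z^\top Jz-\varrho^2+z^\top Hz.$$
Scalar comparison for the extreme eigenvalues gives
$$c\min(1,L-s)\,I\preceq P_s\preceq M^{o(1)}I.$$
Since $A^+=-P+O(\varepsilon)$, the propagator bound follows. So does the bound on $S^+$.

The variable $k=p+P\xi$ decouples the remaining equations:
$$\begin{aligned}
dk&=(-A^{+\top}k+\alpha_2+P\alpha_1)\,ds-dZ, & k_L&=0,\\
\xi'&=A^+\xi+k+\alpha_1, & (P_0+\varepsilon I)\xi_0&=k_0-\delta X_0.
\end{aligned}$$
Solve the first backward and the second forward by variation of constants. For the $dZ$ term, integrate by parts on each unit interval and use Lemma 1. The resulting series is geometric. Hence $k$ and $\xi$ are bounded by $M^{o(1)}$, and so are $p$ and $y^+=\xi'+\tilde X'/\delta$.

Finally, differences between two solutions satisfy
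$$-\Delta P'=A_1^{+\top}\Delta P+\Delta P\,A_2^++\Delta J^\top P_2+P_1\Delta J+\Delta H.$$
The propagator bound and (5) give the required estimate for $\Delta P$. The differences of $S^+$, $k$ and $\xi$ then solve stable linear equations in which $dZ$ cancels. Their sources and boundary values obey the same estimate, in that order. ∎

Thus SING contracts $\mathcal B$ to a fixed point $q_f\in\mathcal Q$, at the rate in Theorem 1. Moreover,
$$d(q_{f_1},q_{f_2})\le M^C\delta\,\|f_1-f_2\|_*. \tag{6}$$

### B.2 Global optimality

At the fixed point, put $\nu=y+Au-\ell=p-Pu$. Along paths of $q_f$, equations (4) give
$$d\nu=(-J^\top\nu+h+Hu)\,ds-\delta^{-3}dY-P\,dB,\qquad \nu_L=0. \tag{7}$$
Also $\nabla\Phi=\delta^{-1}\nabla\psi(x)-\nabla r^\top(\nu-r)+Pr$. For any member of $\mathcal Q$, up to a constant,
$$-\mathcal L=\tfrac12\mathbb E|x_0|^2-\log\det S_0^{1/2}+\mathbb E\int\Big[\tfrac12|y+Au-F|^2+\delta^{-2}\psi(x)\Big]ds-\delta^{-4}\int m\cdot dY.$$

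Take any $\bar q\in\mathcal Q$. Realize $x\sim q_f$ and $\bar x\sim\bar q$ with the same Brownian motion, and generate their initial values from one standard normal vector using symmetric square roots. Then $\eta=(\bar x-x)/\delta$ is adapted, absolutely continuous and jointly Gaussian with $u$. The control $y+Au-F$ equals $\nu-r$ for $q_f$. For $\bar q$ it equals
$$\nu-r+\eta'-\big(F(u+\eta)-F(u)\big).$$

We now use convexity of the squared norm and of $-\log\det$, strong convexity of $\psi$, and $|\nabla^2F|\le C\delta^3$. They give
$$\mathcal L(q_f,f)-\mathcal L(\bar q,f)\ge\mathcal L_1+\int\mathbb E\Big[\big(\tfrac12\lambda_0^2-C\delta^3|\nu-r|\big)|\eta|^2\Big]ds,$$
where, since $\delta x_0-S_0^{-1}u_0=\nu_0$,
$$\mathcal L_1=\mathbb E[\nu_0\cdot\eta_0]+\mathbb E\int\big[(\nu-r)\cdot(\eta'-\nabla F\,\eta)+\delta^{-1}\nabla\psi(x)\cdot\eta\big]ds-\delta^{-3}\int\mathbb E\eta\cdot dY.$$

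A function of $u$ annihilated by $\Pi_{\le1}$ is orthogonal to every variable jointly Gaussian with $u$. Therefore $\mathbb E[r\cdot\eta']=0$ and $\mathbb E[\eta\cdot(h+Hu)]=\mathbb E[\eta\cdot\nabla\Phi]$. Integrating $\nu\cdot\eta'$ by parts and using (7),
$$\mathcal L_1=\mathbb E\int\eta\cdot(J^\top-P)r\,ds=0.$$

Finally, $\mathbb E|\eta|^4\le3(\mathbb E|\eta|^2)^2$ and $\mathbb E|\nu-r|^2\le M^C$. By Cauchy–Schwarz, the ELBO difference is at least $\frac14\lambda_0^2\int\mathbb E|\eta|^2ds$ for large $N$. This is positive unless $\bar q=q_f$, which proves Theorem 1. ∎

## C Expansion of the exact posterior

In Appendices C–F, $f=f_*$ and $q=q_{f_*}$. As a limit of SING iterates, $q$ is a function of $Y$. The bounds on $m,y,A,S,P,p$ and on the propagator therefore hold on a $Y$-measurable event of overwhelming probability.

Since $q^+=q$, equation (1) gives
$$\frac{d\pi}{dq}=\frac{e^R}{\mathbb E_qe^R},\qquad R=\int r\cdot dB-\int w\,ds,\qquad \mathrm{Gap}=\log\mathbb E_qe^R. \tag{8}$$
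The last identity uses $\mathbb E_qR=0$.

**A solution operator.** Let $\mathcal A=Au\cdot\nabla+\frac12\Delta$ be the generator of $u$. For a time-dependent polynomial $\varphi=\sum_k\varphi_k[{:}u^k{:}]$, define $G\varphi=\sum_{k\ge1}z_k[{:}u^k{:}]$ by
$$-z_k'=A^{[k]}z_k+\varphi_k,\qquad z_k(L)=0. \tag{9}$$
Here $A^{[k]}z$ is the sum of the $k$ tensors obtained by composing one argument of $z$ with $A$. The Lyapunov equation gives $(\partial_s+\mathcal A)\,z[{:}u^k{:}]=(A^{[k]}z)[{:}u^k{:}]$ for constant $z$. Hence
$$(\partial_s+\mathcal A)G\varphi=-\varphi+E\varphi,\qquad (G\varphi)_L=0.$$
The operator $G$ preserves Hermite degree, and therefore parity. By Lemma 3, it has norm $\tilde O(1)$ on polynomials of any fixed degree.

**The correction of order $n$.** Obtain polynomials $r^{(n)},w^{(n)}$ from $r,w$ by replacing $f$ and $\psi$ with their Taylor polynomials at $m$ of degree $n+2$. They are $\tilde O(\delta)$, and they differ from $r,w$ by $\tilde O(\delta^n)$ on $|u|\le M$. Starting from $v^0=0$, define
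$$a^j=r^{(n)}-\nabla v^j,\qquad v^{j+1}=G\big(w^{(n)}-\tfrac12|a^j|^2\big).$$
Set $v=v^n$ and $a=a^n$. By induction, $a^j=\tilde O(\delta)$ and $v^{j+1}-v^j=\tilde O(\delta^{j+1})$. Thus, on $|u|\le M$,
$$(\partial_s+\mathcal A)v+w-\tfrac12|r-\nabla v|^2=-\tfrac12E|a|^2+\tilde O(\delta^n). \tag{10}$$
Increasing the order changes $a$ by $\tilde O(\delta^n)$.

Let $\tilde q$ be the law under which $u$ has drift $Au+(r-\nabla v)1_{|u|\le M}$. Its initial density relative to $\mathcal N(0,S_0)$ is $z_0^{-1}e^{-v_0}1_{|u|\le M}$, where $v_0$ is $v$ at time zero and $z_0$ is the normalizer.

**Lemma 4.** *For every $K$ and every sufficiently large fixed $n$, with overwhelming probability,*
$$\|\pi-\tilde q\|_{\rm TV}\le N^{-K},\qquad \Big|\mathrm{Gap}-\log z_0-\tfrac12\int E|a|^2ds\Big|\le N^{-K}.$$
*Moreover, $\tilde q$ gives the tube $\mathcal T=\{\sup_s|u_s|\le M\}$ overwhelming probability.*

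*Proof.* By Lemma 3, the true path lies in $\mathcal T$ with overwhelming probability. Its conditional law given $Y$ is $\pi$. Markov's inequality therefore makes $\pi(\mathcal T^c)$ smaller than any fixed power of $1/N$, with overwhelming probability.

Under $\tilde q$, the added drift is at most $1$ and the initial density is at most $2$. By variation of constants, $u$ is a bounded term plus a linear process with rate and variance bounded by $M^{o(1)}$. Gaussian tail bounds and a union bound over unit intervals show that $\tilde q(\mathcal T^c)$ is superpolynomially small.

On $\mathcal T$, apply Itô's formula to $v_s(u_s)$ and use (10):
$$R=-v_0(u_0)+\int(r-\nabla v)\cdot dB-\tfrac12\int|r-\nabla v|^2ds+\tfrac12\int E|a|^2ds+\tilde O(L\delta^n).$$
The error is uniform over $\mathcal T$. By Girsanov's theorem, the first three terms equal $\log(d\tilde q/dq)+\log z_0$. Choose $n$ so that the error is $o(N^{-K})$, and use $\mathbb E_q[e^R1_{\mathcal T}]=\pi(\mathcal T)\,\mathbb E_qe^R$. Both estimates follow. ∎

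**Leading terms.** Taylor expansion gives $r^{(n)}=\delta^3r_3+\tilde O(\delta^4)$. For $n\ge6$, it also gives $w^{(n)}=\delta w_1+\delta^2w_2+\delta^3w_3+\tilde O(\delta^4)$, where
$$r_3=\tfrac12\nabla^2f[{:}u^2{:}],\qquad w_1=\tfrac16\nabla^3\psi[{:}u^3{:}],\qquad w_2=\tfrac1{24}\nabla^4\psi[{:}u^4{:}],$$
$$w_3=\Pi_{\ge3}\big(\tfrac1{120}\nabla^5\psi[u^5]+r_3\cdot Pu\big).$$
All derivatives are evaluated at $m$. The term $r_3\cdot p$ is absent because it is quadratic. Consequently, $a=\delta a_1+\delta^2a_2+\delta^3a_3+\tilde O(\delta^4)$ with
$$a_1=-\nabla Gw_1,\qquad a_2=-\nabla G\big(w_2-\tfrac12|a_1|^2\big),\qquad a_3=r_3-\nabla G(w_3-a_1\cdot a_2). \tag{11}$$
The field $a_k$ has parity $(-1)^{k+1}$ in $u$, and $a_1$ has pure Hermite degree two.

For Gaussian channels, $a_1=a_2=0$ and $a=r^{(n)}-\nabla Gw^{(n)}+\tilde O(\delta^6)$. In that case $a$ is orthogonal to affine fields up to $\tilde O(\delta^6)$.

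## D Averaging along the variational mean

We distinguish two kinds of tensor-valued process $z=\tilde O(1)$.

- The process is *slow*, with tame *frozen value* $\bar z$, if $\tilde z=z-\bar z(m)$ satisfies $\langle|\tilde z|^2\rangle=\tilde O(\delta^2)$, and $\langle\beta(m)\tilde z\rangle=\tilde O(\delta^2)$ for every tame $\beta$.
- The process is *oscillatory* if $\langle\beta(m)z\rangle=\tilde O(\delta)$ for every tame $\beta$.

A polynomial in $u$ is slow or oscillatory if its coefficients are.

**Lemma 5.**

1. *The velocity $y$ is oscillatory.*
2. *Sums and products of slow processes are slow, with the corresponding frozen values. A slow process times an oscillatory one is oscillatory.*
3. *The processes $P$, $A$, $S$ are slow, with frozen values $\Lambda$, $-\Lambda$, $\frac12\Lambda^{-1}$.*
4. *Both $E$ and $G$ preserve each class. On frozen values, $E$ becomes the expectation $\bar E$ under $\mathcal N(0,\frac12\Lambda^{-1})$. The operator $G$ becomes $\bar G$, which discards constants and divides the Hermite coefficient with indices $i_1,\dots,i_k$ by $\lambda_{i_1}+\dots+\lambda_{i_k}$.*

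*Proof.* By Lemma 2, $\langle\beta(m)\cdot y\rangle=(\delta L)^{-1}\int\beta(m)\cdot dm=\tilde O(\delta)$. This is claim 1. Claim 2 follows by expanding products and applying Cauchy–Schwarz.

For the other claims, suppose that $z=\tilde O(1)$, that $\bar z$ is tame, and that
$$\pm z'=-\bar\Gamma(m)\tilde z+e,$$
where $\bar\Gamma$ is tame, symmetric and at least $cI$. We use two estimates.

*Energy estimate.* Suppose $\langle|e|^2\rangle=\tilde O(\delta^2)$. Multiply the equation by $\tilde z$ and integrate. Since $(\bar z(m))'=\tilde O(\delta)$,
$$c\langle|\tilde z|^2\rangle\le\tilde O(1/L)+\tilde O(\delta)\langle|\tilde z|^2\rangle^{1/2}.$$
As $1/L\le\delta^2$, this gives $\langle|\tilde z|^2\rangle=\tilde O(\delta^2)$.

*Mean estimate.* Suppose that $\langle|\tilde z|^2\rangle=\tilde O(\delta^2)$ and that $\langle\beta(m)e\rangle=\tilde O(\delta^2)$ for all tame $\beta$. Integration by parts and claim 1 give
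$$\langle\beta(m)z'\rangle=\tilde O(1/L)-\delta\big\langle\nabla\beta(m)[y]\,(\bar z(m)+\tilde z)\big\rangle=\tilde O(\delta^2).$$
Since $\tilde z=\bar\Gamma^{-1}(e\mp z')$, the process $z$ is slow.

For $P$, note that $H=\Lambda(m)^2+\tilde O(\delta^2)$. Hence
$$-P'=-\Lambda\tilde P-\tilde P\Lambda-\tilde P^2+\tilde O(\delta^2).$$
The energy argument still applies, because
$$\operatorname{tr}\big[\tilde P(\Lambda\tilde P+\tilde P\Lambda+\tilde P^2)\big]=\operatorname{tr}\big[(P+\Lambda)\tilde P^2\big]\ge\lambda_0|\tilde P|^2.$$
The mean estimate with $e=-\tilde P^2+\tilde O(\delta^2)$ shows that $P$ is slow. So is $A=J-P$.

The Lyapunov equation and (9) have the form $\pm z'=-\Gamma z+b$ with $\Gamma$ slow and $\bar\Gamma$ as above. If $b$ is slow, take $\bar z=\bar\Gamma^{-1}\bar b$ and $e=\tilde b-\tilde\Gamma\bar z-\tilde\Gamma\tilde z$, and apply the two estimates in turn. If $b$ is oscillatory, write $z=\bar\Gamma^{-1}(b-\tilde\Gamma z\mp z')$. Each term has tested average $\tilde O(\delta)$, the last by integration by parts.

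Finally, Gaussian moments and the conversion between monomial and Hermite coefficients are polynomial in $S$. ∎

## E Computing the gap

Work in an eigenbasis of $\Lambda$, and put $\sigma_{ijk}=\lambda_i+\lambda_j+\lambda_k$. Consider fields with components $\frac12\sum_{jk}\alpha_{ijk}{:}u_ju_k{:}$ and $\frac12\sum_{jk}\beta_{ijk}{:}u_ju_k{:}$, where both tensors are symmetric in $j,k$. Their inner product under $\bar E$ is
$$\frac18\sum_{ijk}\frac{\alpha_{ijk}\beta_{ijk}}{\lambda_j\lambda_k}.$$

By (11), $\bar a_1$ has coefficients $-\partial_{ijk}\psi/\sigma_{ijk}$. Symmetrizing $1/(\lambda_j\lambda_k)$ gives $\frac12\bar E|\bar a_1|^2=\mathcal S$.

For Gaussian channels, write $\bar a_3=\bar a^f$, which is linear in $f$. Its coefficients are
$$\partial_{jk}f_i-\frac{\lambda_i\partial_{jk}f_i+\lambda_j\partial_{ik}f_j+\lambda_k\partial_{ij}f_k}{\sigma_{ijk}}=\frac{\lambda_j\partial_k\Omega^f_{ij}+\lambda_k\partial_j\Omega^f_{ik}}{\sigma_{ijk}}.$$
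Its inner product with a field of coefficients $\beta$ is therefore
$$\frac14\sum_{ijk}\frac{\partial_k\Omega^f_{ij}\,\beta_{ijk}}{\lambda_k\sigma_{ijk}}.$$
This vanishes when $\beta$ is fully symmetric. The degree-two Hermite component of a polynomial gradient has fully symmetric coefficients, so **$\bar a^f$ is orthogonal to every polynomial gradient**. Taking $\beta_{ijk}=\partial_{jk}f_i$ and antisymmetrizing in $i,j$ gives
$$\tfrac12\bar E|\bar a^f|^2=\tfrac12\bar E[\bar a^f\cdot\bar r_3]=\mathcal V_f.$$

*Proof of Theorem 2.* Since $Ev_0=0$, we have $\log z_0=\tilde O(\delta^2)$ in general, and $\log z_0=\tilde O(\delta^6)$ for Gaussian channels. Lemmas 4 and 5 then give, respectively,
$$\mathrm{Gap}=L\delta^2\big(\langle\mathcal S(m)\rangle+\tilde O(\delta)\big),\qquad \mathrm{Gap}=L\delta^6\big(\langle\mathcal V_f(m)\rangle+\tilde O(\delta)\big).$$
Both $\mathcal S$ and $\mathcal V_f$ are tame, being frozen values. As $L\delta^2=T$ and $m-X=\tilde O(\delta)$, the two expansions follow.

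For Poisson neurons, Cauchy–Schwarz gives $\partial_1^4\psi\ge(\partial_1^2\psi)^2/\psi\ge c$ on the unit cube. Thus $\partial_1^3\psi$ increases there at rate at least $c$ in $x_1$. The integral of $\mathcal S$ over the cube against $\mu$ is then bounded below, uniformly in $N$. Apply (3) to the restriction of $\mathcal S$ to the cube. ∎

## F The variational score

For a tame vector field $g$, the complete-data score in direction $g$ is
$$\Psi_g(x)=\int g(x)\cdot(dx-f(x)\,dt)=\int g(x)\circ dx-\int U(x)\,dt,\qquad U=g\cdot f+\tfrac12\operatorname{div}g.$$

**Stokes' formula.** Define
$$\chi(m,z)=\int_0^1g(m+\tau z)\cdot z\,d\tau,\qquad \Xi_j(u)=\int_0^1\tau^j\,\Omega^g(m+\tau\delta u)\,u\,d\tau\quad(j=0,1).$$
At $z=\delta u$, direct differentiation gives
$$\nabla_z\chi=g(m+z)-\delta\Xi_1,\qquad \nabla_m\chi=g(m+z)-g(m)-\delta\Xi_0.$$
The Stratonovich chain rule now yields
$$\Psi_g=\int g(m)\cdot dm+[\chi]_0^L+\varepsilon\int\big(\Xi_0\cdot y-U(m+\delta u)\big)ds+\varepsilon\int\Xi_1\circ du.$$

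**The correction.** In the following definitions, replace $\Xi_0$, $\Xi_1$ and $U(m+\delta u)$ by their Taylor polynomials of order $n$ in $\delta$. Let $a$ be the field of order $n$ from Appendix C. Put
$$\varphi^\circ=\Xi_1\cdot Au+\tfrac12\operatorname{div}\Xi_1,\qquad \varphi=\Xi_0\cdot y-U+\varphi^\circ,\qquad \mathcal K=a\cdot\nabla G,$$
and
$$b_n^g=\Big\langle\sum_{j=0}^nE\,\mathcal K^j(\varphi+\Xi_1\cdot a)-E\varphi\Big\rangle. \tag{12}$$
The same formula makes sense for any drift $f_\theta$ and any output $q$ of a SING step from $\mathcal B$. The vector $\mathsf b_n(q,\theta)$ in (2) has entries $b_n^{g_k}$.

**Proposition 1.** *For every fixed $n\ge1$,*
$$\Psi_g(X)-\mathbb E_q\Psi_g=Tb_n^g+\tilde O(\delta\sqrt T+T\delta^n).$$

*Proof.* In Stokes' formula, the term $\int g(m)\cdot dm$ depends only on $Y$, and the boundary term is $\tilde O(\delta)$. Under $q$, the remaining terms have expectation $\varepsilon\int E\varphi\,ds+\tilde O(T\delta^n)$.

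By Lemma 4, we may replace $X$ by a sample from $\tilde q$, of a high enough order that the change in probability is at most $N^{-K}$. On the tube, this sample has drift $Au+a+\tilde O(\delta^n)$. The remaining terms are then
$$\varepsilon\int(\varphi+\Xi_1\cdot a)\,ds+\tilde O(\varepsilon\sqrt L+T\delta^n).$$
Here we stopped the martingale at the exit from the tube and applied the exponential martingale inequality.

For any polynomial $\phi=\tilde O(1)$, Itô's formula for $G\phi$ gives in the same way
$$\int\phi\,ds=\int E\phi\,ds+\int\mathcal K\phi\,ds+\tilde O(\sqrt L+L\delta^n).$$
Apply this $n+1$ times. Each application of $\mathcal K$ gains a factor $\tilde O(\delta)$, and $\varepsilon\sqrt L=\delta\sqrt T$. ∎

Each term of (12) is a priori only $\tilde O(\delta)$. The next result shows that three orders cancel.

**Proposition 2.** *For $n\ge6$, we have $b_n^g=\tilde O(\delta^4)$. For Gaussian channels,*
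$$b_n^g=\frac{\delta^4}T\int_0^T\partial_\tau\mathcal V_{f+\tau g}(X_t)\big|_{\tau=0}\,dt+\tilde O(\delta^5).$$

*Proof.* Write $\Xi_j=\sum_k\delta^k\Xi_j^{(k)}$, where $\Xi_j^{(k)}$ is homogeneous of degree $k+1$. By (11), for $k\le3$ the order $\delta^k$ part of $\mathcal K$ multiplies parity by $(-1)^k$. We split (12) into three contributions.

*The velocity term* is $\sum_{j\ge1}E\mathcal K^j(\Xi_0\cdot y)$.

- Its coefficient of $\delta$ is $E[a_1\cdot\nabla G(\Xi_0^{(0)}\cdot y)]$. This is zero, because the gradient is constant in $u$ and $Ea_1=0$.
- Its coefficient of $\delta^2$ is the mean of an odd polynomial, hence zero.
- Its coefficient of $\delta^3$ is oscillatory by Lemma 5.

Its time average is therefore $\tilde O(\delta^4)$.

*The potential term* is $-\sum_{j\ge1}E\mathcal K^jU$. The operator $\mathcal K$ annihilates constants, and $U(m+\delta u)-U(m)$ is $\delta$ times a series with the same degrees as $\Xi_0$. The first two cancellations above give $\tilde O(\delta^4)$.

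*The flux term* is $\sum_{j\ge0}E\mathcal K^j(\varphi^\circ+\Xi_1\cdot a)-E\varphi^\circ$. Its constant coefficient is zero, and its coefficients of $\delta$ and $\delta^3$ vanish by parity. Its coefficient of $\delta^2$ is slow. It suffices to show that the frozen value of this coefficient is zero, since its time average is then $\tilde O(\delta^2)$.

Fix $m$, and compute with power series in $\delta$ modulo $\delta^3$, whose coefficients are polynomials in $u$. By (11), $\bar a=\delta\bar a_1+\delta^2\bar a_2$ is a gradient, say $-\nabla\bar v$. Define
$$\rho=e^{-2\bar v},\qquad [\phi]=\frac{\bar E[\rho\phi]}{\bar E\rho},\qquad \mathcal D\Xi=\Xi\cdot(-\Lambda u+\bar a)+\tfrac12\operatorname{div}\Xi.$$
Gaussian integration by parts gives $\bar E[-\Xi\cdot\Lambda u+\frac12\operatorname{div}\Xi]=0$ for every polynomial field $\Xi$. Thus the frozen value of $E\varphi^\circ$ is zero. Applied to $\rho\Xi$, the same identity gives $[\mathcal D\Xi]=0$, which expresses reversibility.

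Now $\mathcal D\nabla\bar G\phi=-\phi+\bar E\phi+\bar{\mathcal K}\phi$. Hence $[\phi]=\bar E\phi+[\bar{\mathcal K}\phi]$, and by iteration $[\phi]=\sum_j\bar E\bar{\mathcal K}^j\phi$. The frozen flux term is therefore
$$\sum_j\bar E\bar{\mathcal K}^j\mathcal D\Xi_1=[\mathcal D\Xi_1]=0\pmod{\delta^3}.$$
This proves the first claim.

For Gaussian channels, $a=\tilde O(\delta^3)$, so
$$b_n^g=\big\langle E[a\cdot(\Xi_1+\nabla G\varphi)]\big\rangle+\tilde O(\delta^6).$$
Let $\varphi_1^\circ$ be the coefficient of $\delta$ in $\varphi^\circ$. All other terms of $\varphi$ through order $\delta$ have degree at most two. Thus
$$\Xi_1+\nabla G\varphi=\text{an affine field}+\delta\big(\Xi_1^{(1)}+\nabla G\varphi_1^\circ\big)+\tilde O(\delta^2).$$
The affine field contributes $\tilde O(\delta^6)$, by the end of Appendix C. The formula for $\nabla_z\chi$ shows that $\Xi_1^{(1)}$ differs from $\frac12\nabla^2g[u^2]$ by a gradient, and hence differs from $\bar a^g$ by a gradient. Lemma 5 and the orthogonality in Appendix E give
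$$b_n^g=\delta^4\big\langle\bar E[\bar a^f\cdot\bar a^g](m)\big\rangle+\tilde O(\delta^5).$$
Finally, $\bar E[\bar a^f\cdot\bar a^g]=\partial_\tau\mathcal V_{f+\tau g}|_{\tau=0}$ and $m-X=\tilde O(\delta)$. ∎

## G Proofs for drift estimation

Throughout, $\Psi_g$ is defined with the true drift, so $\Psi_g(X)=\int g(X)\cdot dW$. For every $q\in\mathcal Q$,
$$\mathcal L(q,f_*+g)-\mathcal L(q,f_*)=\mathbb E_q\Psi_g-\tfrac12\int\mathbb E_q|g(x_t)|^2dt. \tag{13}$$
In fast time,
$$\mathbb E_q\Psi_g=\int g(m)\cdot dm+\varepsilon\int E\Big[\frac{g(x)-g(m)}\delta\cdot(y+Au)-g(x)\cdot f_*(x)\Big]ds.$$
The last integrand is $M^C$-Lipschitz on $\mathcal B$. With Lemma 2, this shows that $T^{-1}\mathbb E_q\Psi_g$ is $M^C$-Lipschitz in the metric $d$. By (6), uniformly in $f\in\mathcal F$,
$$T^{-1}\big|\mathbb E_{q_f}\Psi_g-\mathbb E_{q_{f_*}}\Psi_g\big|\le M^C\delta\,\|f-f_*\|_*. \tag{14}$$

### G.1 Proof of Theorem 3

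Let $(\mathcal I_T)_{kl}=T^{-1}\int(g_k\cdot g_l)(X_t)\,dt$. By ergodicity, $\mathcal I_T\to\mathcal I\succ0$. We restrict to the event $\mathcal I_T\succeq\mathcal I/2$, whose probability tends to one. There,
$$\hat\theta^X-\theta_*=\mathcal I_T^{-1}T^{-1}\big(\Psi_{g_k}(X)\big)_k=\tilde O(T^{-1/2}).$$

Write $\mathsf s(\theta)=\mathsf s(q_{f_\theta},\theta)$ and $\mathsf b_n^*=\mathsf b_n(q_{f_*},\theta_*)$. Since $m-X=\tilde O(\delta)$, we have $T^{-1}\int\mathbb E_q[g_k\cdot g_l]\,dt=(\mathcal I_T)_{kl}+\tilde O(\delta)$ uniformly on $\mathcal B$. Equations (13) and (14) and Proposition 1 give, uniformly on $\Theta$,
$$\mathsf s(\theta)=\mathcal I_T(\hat\theta^X-\theta)-\mathsf b_n^*+\tilde O(\delta)\,|\theta-\theta_*|+\tilde O(\delta T^{-1/2}+\delta^n). \tag{15}$$

Take $n=6$. The estimator $\hat\theta$ maximizes the quadratic $\theta\mapsto\mathcal L(q_{f_{\hat\theta}},f_\theta)$ on the convex set $\Theta$. Hence $\mathsf s(\hat\theta)\cdot(\hat\theta-\theta_*)\ge0$. By (15) and Proposition 2, $|\hat\theta-\theta_*|=\tilde O(T^{-1/2}+\delta^4)$.

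If $T$ grows very slowly, we use instead that $\hat\theta^X-\theta_*=O_P(T^{-1/2})$, which gives $\hat\theta\to\theta_*$ in probability in all cases. So $\hat\theta$ is interior and $\mathsf s(\hat\theta)=0$ with probability tending to one. Solving (15),
$$\hat\theta=\hat\theta^X-\mathcal I_T^{-1}\mathsf b_6^*+O_P\big(M^C\delta(T^{-1/2}+\delta^4)\big).$$
Since $\delta^4=1/N$, Proposition 2 and the ergodic theorem give both expansions.

Suppose $\nabla\mathcal C(\theta_*)\ne0$. If $\sqrt T/N\to0$, then $\hat\theta$ is efficient. Otherwise $\sqrt T/N$ has a subsequential limit in $(0,\infty]$. Along that subsequence, $\sqrt T(\hat\theta-\theta_*)$ has a shifted normal limit or diverges.

If $f^\flat$ is affine, then $\mathcal C$ is a nonnegative quadratic form in $\theta$. Its gradient at $\theta_*$ vanishes exactly when $\mathcal C(\theta_*)=0$. Since $\mu$ has a positive density, this means that $\nabla\Omega^{f_*}\equiv0$. ∎

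### G.2 Proof of Theorem 4

The correction (12) is built from finitely many Taylor coefficients, products, Gaussian moments and applications of $G$. Subtracting two copies of (9) shows that $G$ is $M^C$-Lipschitz in $(A,S)$ on outputs of SING. Every term of (12) contains the field $a$, which is $\delta$ times an expression of this kind. Hence $\mathsf b_n(q,\theta)$ is $M^C\delta$-Lipschitz in $(q,\theta)$.

By Theorem 1, $d(q^j,q_{f_{\theta^j}})=\tilde O(\delta^n)$. Combining this with (6) and (15),
$$\mathsf s(q^j,\theta^j)+\mathsf b_n(q^j,\theta^j)=\mathcal I_T(\hat\theta^X-\theta^j)+\tilde O(\delta)\,|\theta^j-\hat\theta^X|+\tilde O(\delta T^{-1/2}+\delta^n).$$
Also $\hat{\mathcal I}=\mathcal I_T+\tilde O(\delta)$, and $\hat\theta^X\in\Theta$ with probability tending to one. Projection onto $\Theta$ is nonexpansive, so
$$|\theta^{j+1}-\hat\theta^X|\le M^C\big(\delta\,|\theta^j-\hat\theta^X|+\delta T^{-1/2}+\delta^n\big).$$
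Iterate $n$ times. Since $n\ge2\kappa+1$, we have $\delta^n\le\delta T^{-1/2}$. ∎

### G.3 Proof of Theorem 5

Write $\|\cdot\|$ for the norm of $L^2(\mu)$. Each difference $g=f-f_*$ is supported in a fixed ball. Expand it in a real Fourier series on a larger cube, and multiply by a smooth cutoff that equals one on the ball and is supported in the cube. This gives $g=\sum_jz_je_j$, with modes enumerated by increasing frequency and
$$|z_j|\le\min(C\|g\|,\rho_j).$$
By (A2), the $\rho_j>0$ can be chosen independently of $f$, decaying faster than every power of $j$.

Fix $\tau\in(0,1/4)$. The fields $\tilde e_j=\rho_j^\tau e_j$ are uniformly tame, and
$$g=\sum_j\tilde z_j\tilde e_j,\qquad \sum_j|\tilde z_j|\le C\|g\|^{1-2\tau}.$$
In particular, $\|g\|_*\le C\|g\|^{1-2\tau}$.

For $j\le N$, apply Propositions 1 and 2, the bound $\Psi_{\tilde e_j}(X)=\tilde O(\sqrt T)$, and a union bound. For $j>N$, use the crude estimate $|\mathbb E_q\Psi_{\tilde e_j}|\le M^CT\delta^{-1}\|\tilde e_j\|_\infty$. Together they give
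$$\sup_jT^{-1}\big|\mathbb E_{q_{f_*}}\Psi_{\tilde e_j}\big|=\tilde O(T^{-1/2}+N^{-1}).$$
Applying (3) to the products $\tilde e_j\cdot\tilde e_l$, whose sup norms are summable, gives uniformly in $f$
$$\frac1T\int\mathbb E_{q_f}|g|^2dt=\|g\|^2+O_P(T^{-1/2}+M^C\delta)\,\|g\|^{2-4\tau}.$$

Now take $g=\hat f-f_*$ and $q=q_{\hat f}$. The left side of (13) is nonnegative. Using (14) and the boundedness of $\|g\|$,
$$\|g\|^2\le O_P(M^C)\Big[(T^{-1/2}+N^{-1})\|g\|^{1-2\tau}+\delta\,\|g\|^{2-4\tau}\Big].$$
It follows that
$$\|g\|\le O_P(M^{C'})\Big[(T^{-1/2}+N^{-1})^{1/(1+2\tau)}+\delta^{1/(4\tau)}\Big].$$
Choosing $\tau<\min(\gamma/4,1/16)$ completes the proof. ∎
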